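# UNIQUENESS OF THE MULTIPLIER FOR SOLUTIONS TO VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniqueness of the multiplier in the Pontryagin Maximum Principle for

$$\int_\Omega [F(\nabla v(x))+g(x,v(x))]\,dx,$$

with $F$ finite and convex, under a local integrability condition that is automatic for locally Lipschitz solutions. For rotationally symmetric $F$, with any set of corners, and constant boundary data, the multiplier is unique wherever the gradient of the solution is not zero. For general $F$ and an affine boundary datum, uniqueness holds for every locally integrable right-hand side if and only if $F$ is differentiable at the slope of the datum and has no subdifferential of dimension greater than one.

**Key words.** Euler-Lagrange inclusion, Pontryagin Maximum Principle, uniqueness, Beckmann's problem

**AMS subject classification.** 49K10, 49N15, 49Q22

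**1. Introduction.** We are concerned with the multipliers attached to a solution $u$ to the problem of minimizing

$$\int_\Omega [F(\nabla v(x))+g(x,v(x))]\,dx\qquad\text{on } v_0+W^{1,1}_0(\Omega), \tag{1.1}$$

where $F:\mathbb R^N\to\mathbb R$ is convex. Set $h=g_v(\cdot,u(\cdot))$. By a *multiplier* we mean a field $p\in L^1_{loc}(\Omega)$ such that

$$p(x)\in\partial F(\nabla u(x))\ \text{ a.e.},\qquad \operatorname{div}p=h\ \text{ as distributions}. \tag{1.2}$$

Cellina and Mazzola [10] proved that a multiplier exists for locally bounded solutions, when $F(\xi)=f(\|\xi\|)$ and $f$ satisfies an exponential growth condition. On the sets where $\|\nabla u\|$ is at a corner of $f$, their field comes from a Hahn-Banach extension. We ask how much freedom this extension leaves.

A corner at the origin does leave freedom: in the example closing [10], any small divergence free field supported inside $\{\nabla u=0\}$ can be added to $p$. For the other corners, which may be dense, the situation is rigid. We take $h\in L^1_{loc}$ and work under Assumption I below, which for symmetric $F$ and finite energy says that the Hamiltonian $\langle p,\nabla u\rangle-F(\nabla u)$ is locally integrable. Our basic result is that, for every convex $F$, two multipliers satisfy

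$$\operatorname{div}\big[\Phi(\nabla u)\,(p_1-p_0)\big]=0\qquad\text{for every bounded Borel function }\Phi. \tag{1.3}$$

No second derivatives of $u$ are required. It follows that, where $\partial F(\nabla u)$ is a segment, two multipliers can differ only along straight chords that cross $\Omega$ from boundary to boundary, and that $\nabla u$ is constant on each of these chords. We draw three consequences.

- For $F=f(\|\cdot\|)$ and continuous $v_0$, the multiplier is unique on $\{\nabla u\ne0\}$, unless a difference quotient of $v_0$ on $\partial\Omega$ equals a positive corner of $f$ (Theorem 3.1).
- For affine $v_0$, we characterize the convex functions $F$ for which the multiplier is always unique (Theorem 3.3).
- On a $C^3$ domain, with integrable data, Beckmann's problem of minimizing $\int H(\|p\|)$ has at most one solution for every strictly increasing convex $H$ with power growth of exponent greater than one. Strict convexity is not needed (Corollary 4.2).

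Uniqueness of $p$ is usually deduced from strict convexity of the dual problem, as in [6], which amounts to excluding corners. The closest results we know without this hypothesis concern gradient constraints. They are the uniqueness of the multiplier in elastic-plastic torsion [7] and of the transport density [1, 16]; see [11] for non-homogeneous boundary data. There the constraint is a global Lipschitz bound, which provides a family of rays from the outset, and the counterpart of (1.3) is the mass balance along rays of [13]. At a corner $k$ of a finite $f$, instead, $\|\nabla u\|$ takes values on both sides of $k$, the set $\{\|\nabla u\|=k\}$ is merely measurable, and the rays have to be produced. The multiplier for a piecewise quadratic $f$ with one corner is studied in [8], through estimates on second derivatives. Straight characteristics are used in [3] to study uniqueness in a planar problem of plasticity.

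Our proof of (1.3) uses two known devices: translations combined with convexity, as in [14, 18], and truncated test functions, as in [4]. The additional observation is that monotonicity also holds between one multiplier at a point and the *other* multiplier at a nearby point.

**2. The difference of two multipliers.** Throughout, $\Omega\subset\mathbb R^N$ is nonempty, bounded and open, $F:\mathbb R^N\to\mathbb R$ is convex, $u\in W^{1,1}(\Omega)$ and $h\in L^1_{loc}(\Omega)$. We write $F^*$ for the conjugate of $F$, and use [17] for convex analysis. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. We fix Borel representatives of all functions. By $\mathcal P(u,h)$ we denote the set of solutions $p\in L^1_{loc}(\Omega)$ to (1.2) for which the following holds.

**Assumption I.** The functions $F(\nabla u)$, $F(-\nabla u)$ and $\langle p,\nabla u\rangle$ belong to $L^1_{loc}(\Omega)$.

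This is no restriction when $u$ is locally Lipschitz. For the setting of [10], see Proposition 3.2.

**THEOREM 2.1.** *Let $p_0,p_1\in\mathcal P(u,h)$ and $q=p_1-p_0$. For every bounded Borel function $\Phi:\mathbb R^N\to\mathbb R$,*

$$\operatorname{div}[\Phi(\nabla u)\,q]=0 .$$

*In particular, $p_0+\Phi(\nabla u)q\in\mathcal P(u,h)$ whenever $0\le\Phi\le1$.*

Thus multipliers can be cut and pasted along arbitrary level sets of $\nabla u$. We state the main estimate with an error term, which will be needed in section 4.

**LEMMA 2.2.** *Let $U\subset\mathbb R^N$ be open and $u\in W^{1,1}_{loc}(U)$. Let $p_0,p_1\in L^1_{loc}(U)$ have the same divergence $h\in L^1_{loc}(U)$. Assume that there are nonnegative $\gamma,m\in L^1_{loc}(U)$ such that, for $i,j\in\{0,1\}$ and all $x,y$ outside a null set,*

$$|\langle p_i(x),\nabla u(y)\rangle|\le\gamma(x)+\gamma(y), \tag{2.1}$$

$$\langle p_i(y)-p_j(x),\nabla u(y)-\nabla u(x)\rangle\ge-\|y-x\|\,(m(x)+m(y)). \tag{2.2}$$

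*Then, for $z\in\mathbb R^N$, $\phi\in C^1_c(\mathbb R)$ and $\eta$ Lipschitz with compact support in $U$, the field $q=p_1-p_0$ satisfies*

$$\left|\int_U\phi(\langle z,\nabla u\rangle)\,\langle q,\nabla\eta\rangle\right|\le4\|z\|\sup|\phi'|\int_U|\eta|\,m. \tag{2.3}$$

*Proof.* Splitting $\eta$ into its positive and negative parts, we can assume $\eta\ge0$. For small $s>0$, write $\delta w(x)=w(x+sz)-w(x)$.

Let $P$ be one of the fields $p_i$, $p_i(\cdot+sz)$, and let $\psi\in C^1(\mathbb R)$ be bounded with bounded derivative. We claim that

$$\frac1s\int\eta\,\psi'\Big(\frac{\delta u}s\Big)\langle P,\delta\nabla u\rangle=-\int\psi\Big(\frac{\delta u}s\Big)\big[\langle P,\nabla\eta\rangle+\eta\operatorname{div}P\big]. \tag{2.4}$$

This holds with the mollification $u_\varepsilon$ in place of $u$, since $\eta\,\psi(\delta u_\varepsilon/s)$ is Lipschitz with compact support. By (2.1), $|\langle p_i(x),\nabla u_\varepsilon(y)\rangle|\le\gamma(x)+\gamma_\varepsilon(y)$. Hence $|\langle P,\delta\nabla u_\varepsilon\rangle|$ is bounded by a sum of translates of $\gamma$ and $\gamma_\varepsilon$, and is equi-integrable on $\operatorname{supp}\eta$ as $\varepsilon\to0$. Since $u_\varepsilon\to u$ and $\nabla u_\varepsilon\to\nabla u$ a.e., Vitali's theorem gives (2.4).

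Set $D_i=\langle\delta p_i,\delta\nabla u\rangle$ and $T(t)=\int_0^t|\phi'|$. Write (2.4) with $\psi=T$ for $p_i(\cdot+sz)$ and for $p_i$, and subtract. Since $T$ is bounded and translations are continuous in $L^1$, as $s\to0$ we have

$$\frac1s\int\eta\,\Big|\phi'\Big(\frac{\delta u}s\Big)\Big|\,D_i=-\int T\Big(\frac{\delta u}s\Big)\big[\langle\delta p_i,\nabla\eta\rangle+\eta\,\delta h\big]\longrightarrow0 . \tag{2.5}$$

Now set $\omega=s\|z\|(m+m(\cdot+sz))$ and use (2.2) with $y=x+sz$. The choice $i=j$ gives $D_i+\omega\ge0$. Since

$$p_0(x+sz)-p_1(x)=\delta p_0(x)-q(x),\qquad p_1(x+sz)-p_0(x)=\delta p_1(x)+q(x),$$

the choices $i\neq j$ give $\langle q,\delta\nabla u\rangle\le D_0+\omega$ and $-\langle q,\delta\nabla u\rangle\le D_1+\omega$. Therefore

$$|\langle q,\delta\nabla u\rangle|\le D_0+D_1+2\omega\qquad\text{a.e.} \tag{2.6}$$

Finally, write (2.4) with $\psi=\phi$ for $p_1$ and for $p_0$, and subtract. By (2.6),

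$$\left|\int\phi\Big(\frac{\delta u}s\Big)\langle q,\nabla\eta\rangle\right|\le\frac1s\int\eta\,\Big|\phi'\Big(\frac{\delta u}s\Big)\Big|\,(D_0+D_1+2\omega).$$

As $s\to0$, we have $\delta u/s\to\langle z,\nabla u\rangle$ and $\omega/s\to2\|z\|m$ in $L^1_{loc}$. Together with (2.5), this proves (2.3). □

*Proof of Theorem 2.1.* By Assumption I, $F^*(p_i)=\langle p_i,\nabla u\rangle-F(\nabla u)$ is locally integrable. Hence (2.1) follows from

$$\pm\langle p_i(x),\nabla u(y)\rangle\le F^*(p_i(x))+F(\pm\nabla u(y)).$$

Since $\partial F$ is monotone, (2.2) holds with $m=0$.

Fix $\eta\in C^1_c(\Omega)$, and let $\mu$ be the image under the map $\nabla u$ of the finite signed measure $\langle q,\nabla\eta\rangle\,dx$. By (2.3), the image of $\mu$ under $\xi\mapsto\langle z,\xi\rangle$ is zero for every $z$. So the Fourier transform of $\mu$ vanishes, and $\mu=0$. Thus $\int\Phi(\nabla u)\langle q,\nabla\eta\rangle=\int\Phi\,d\mu=0$. The last assertion follows from the convexity of the sets $\partial F(\xi)$. □

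Let $\Sigma$ be the set of those $\xi$ for which $\partial F(\xi)$ is a nondegenerate segment. The map $\partial F$ is upper semicontinuous with compact values, hence Borel for the Hausdorff distance. So $\Sigma$ is a Borel set, and on it we can fix a Borel unit vector $e(\xi)$ parallel to $\partial F(\xi)$.

When $\nabla u(x)\in\Sigma$, set $e_x=e(\nabla u(x))$, and let $I(x)$ be the connected component of $\{t:x+te_x\in\Omega\}$ containing $0$. The *chord through $x$* is $\{x+te_x:t\in I(x)\}$. Its endpoints $y^-(x)$ and $y^+(x)$ lie on $\partial\Omega$.

**THEOREM 2.3.** *Let $p_0,p_1\in\mathcal P(u,h)$, $q=p_1-p_0$ and $E=\{x:q(x)\ne0,\ \nabla u(x)\in\Sigma\}$.*

(i) *The field $\chi_E(x)\|q(x)\|e_x$ is divergence free.*

(ii) *For a.e. $x\in E$ and a.e. $t\in I(x)$, we have $x+te_x\in E$ and $\nabla u(x+te_x)=\nabla u(x)$.*

(iii) *If $u\in v_0+W^{1,1}_0(\Omega)$, with $v_0\in W^{1,1}(\Omega)\cap C(\overline\Omega)$, then for a.e. $x\in E$*

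$$v_0(y^+(x))-v_0(y^-(x))=\langle\nabla u(x),\,y^+(x)-y^-(x)\rangle.$$

(iv) *If, in addition, $v_0$ is affine, then $\nabla u=\nabla v_0$ a.e. on $E$.*

*Proof.* It is enough to argue on $E_R=E\cap\{\|\nabla u\|\le R\}$ and then let $R\to\infty$. On $E_R$ we have $q(x)=\sigma(x)e_x$, with $\sigma$ bounded and nowhere zero.

Let $\lambda$ be the image of $\chi_{E_R}|\sigma|\,dx$ under $\nabla u$. By the disintegration theorem [2, Theorem 5.3.1],

$$\chi_{E_R}|\sigma|\,dx=\int m_\xi\,d\lambda(\xi),$$

where, for $\lambda$-a.e. $\xi$, $m_\xi$ is a probability measure concentrated on $\{x\in E_R:\nabla u(x)=\xi\}$. Set $\mu_\xi=(\operatorname{sgn}\sigma)\,m_\xi$, so that $|\mu_\xi|=m_\xi$. For $\Phi$ vanishing outside $\Sigma\cap B[0,R]$, Theorem 2.1 reads

$$\int\Phi(\xi)\left[\int_\Omega\langle e(\xi),\nabla\eta\rangle\,d\mu_\xi\right]d\lambda(\xi)=0 .$$

Let $\eta$ vary in a countable dense family of test functions. We find that, for $\lambda$-a.e. $\xi$, the derivative of $\mu_\xi$ in the direction $e=e(\xi)$ is zero in $\Omega$.

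Fix one such $\xi$. Let $\Omega_t$ be the open set of those $x$ for which the segment $[x,x+te]$ lies in $\Omega$; then $\Omega_t+te=\Omega_{-t}$. For $\eta\in C^1_c(\Omega_{-t})$, the function $\tau\mapsto\int\eta(x+\tau e)\,d\mu_\xi$ has zero derivative between $0$ and $t$. Hence the translation by $te$ carries $\mu_\xi|_{\Omega_t}$ onto $\mu_\xi|_{\Omega_{-t}}$. The same is then true of the total variations:

$$\int_{\Omega_t}\psi(x+te)\,dm_\xi=\int_{\Omega_{-t}}\psi\,dm_\xi\qquad\text{for every Borel }\psi\ge0. \tag{2.7}$$

In particular, the derivative of $m_\xi$ in the direction $e$ is zero. Integrating with respect to $\lambda$ proves (i).

Integrating (2.7) with respect to $t$ and $\xi$, we obtain, for every Borel $\Psi\ge0$ on $\Omega\times\mathbb R^N$,

$$\int_{E_R}|\sigma(x)|\int_{I(x)}\Psi(x+te_x,\nabla u(x))\,dt\,dx=\int_{E_R}|\sigma(x)|\,|I(x)|\,\Psi(x,\nabla u(x))\,dx. \tag{2.8}$$

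Taking for $\Psi$ the characteristic function of the complement of $\{(y,\nabla u(y)):y\in E_R\}$ proves (ii).

Let $w\in W^{1,1}(\Omega)$, and choose smooth $w_j$ with $\sum_j\|w_j-w\|_{W^{1,1}}<\infty$. Take them of compact support if $w\in W^{1,1}_0(\Omega)$. Apply (2.8) to $\Psi=\sum_j(|w_j-w|+\|\nabla w_j-\nabla w\|)$. The right-hand side is finite, because $\sigma$ and $|I|$ are bounded. So, for a.e. $x\in E_R$, both $w_j\to w$ and $\nabla w_j\to\nabla w$ in $L^1$ of the chord through $x$. It follows that $t\mapsto w(x+te_x)$ belongs to $W^{1,1}(I(x))$, with derivative $\langle\nabla w(x+te_x),e_x\rangle$. It belongs to $W^{1,1}_0(I(x))$ if $w\in W^{1,1}_0(\Omega)$.

The choice $w=u$, together with (ii), gives $u(x+te_x)=c(x)+t\langle\nabla u(x),e_x\rangle$ for a.e. $t\in I(x)$. The choice $w=u-v_0$ then shows that the continuous function

$$t\longmapsto c(x)+t\langle\nabla u(x),e_x\rangle-v_0(x+te_x)$$

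vanishes at both ends of $I(x)$. This is (iii).

If $v_0$ is affine, this function vanishes identically. By (2.8) with $\Psi=|u-v_0|$, we have $u=v_0$ a.e. on $E_R$. Hence $\nabla u=\nabla v_0$ a.e. on $E_R$. □

**3. Uniqueness.** We begin with $F(\xi)=f(\|\xi\|)$, where $f:\mathbb R\to\mathbb R$ is symmetric and convex. Write $\partial f(t)=[\partial f^-(t),\partial f^+(t)]$, and set

$$K=\{k>0:\partial f^-(k)<\partial f^+(k)\},\qquad A_0=\{x:\nabla u(x)=0\}.$$

The set $K$ is at most countable. Outside $A_0$, put $\nu=\nabla u/\|\nabla u\|$. There every selection from $\partial F(\nabla u)$ has the form $p=\|p\|\nu$, with $\|p\|\in\partial f(\|\nabla u\|)$. We choose $e(\xi)=\xi/\|\xi\|$ for $\|\xi\|\in K$.

**THEOREM 3.1.** *Let $F(\xi)=f(\|\xi\|)$.*

(i) *Let $u\in v_0+W^{1,1}_0(\Omega)$, where $v_0\in W^{1,1}(\Omega)\cap C(\overline\Omega)$ satisfies*

$$\frac{|v_0(y)-v_0(y')|}{\|y-y'\|}\notin K\qquad\text{for all distinct }y,y'\in\partial\Omega. \tag{3.1}$$

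*Then any two elements of $\mathcal P(u,h)$ coincide a.e. on $\Omega\setminus A_0$. If $f$ is differentiable at $0$, they coincide a.e. on $\Omega$.*

(ii) *For arbitrary boundary values, if $\mathcal P(u,h)$ is nonempty, it contains an element $\bar p$ such that, for every $p\in\mathcal P(u,h)$, $\|\bar p\|\le\|p\|$ a.e. on $\Omega\setminus A_0$.*

Condition (3.1) does not involve $g$. It holds for every $f$ when $v_0$ is constant on $\partial\Omega$.

*Proof.* By Theorem 2.1, applied to the characteristic function of $\mathbb R^N\setminus\{0\}$, we can redefine any element of $\mathcal P(u,h)$ on $A_0$ so that it agrees there with a fixed element. So we need only consider the class $\mathcal P'$ of the elements thus obtained. For $p_0,p_1\in\mathcal P'$, up to null sets, the set $E$ of Theorem 2.3 is $\{q\ne0\}$. On it, $\|\nabla u\|\in K$ and $e_x=\nu(x)$.

By Theorem 2.3(iii), for a.e. $x\in E$ the quotient in (3.1), computed at $y^\pm(x)$, equals $\|\nabla u(x)\|\in K$. So (3.1) forces $E$ to be null. If $f$ is differentiable at $0$, every multiplier vanishes on $A_0$. This proves (i).

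By Theorem 2.3(i), the field $\frac12(p_0+p_1)-\frac12\chi_E\|q\|\nu$ has divergence $h$. At a.e. point it equals whichever of $p_0,p_1$ has the smaller norm, so it belongs to $\mathcal P'$. Hence the family $\{\|p\|:p\in\mathcal P'\}$ is closed under minima, and contains a sequence decreasing to its essential infimum. The corresponding fields converge a.e. and, by dominated convergence, their limit $\bar p$ is in $\mathcal P'$. □

The next statement connects Theorem 3.1 with [10]. It is in the spirit of the higher integrability results of [5], and we prove it for completeness.

**PROPOSITION 3.2.** *Let $F(\xi)=f(\|\xi\|)$, with $\partial f^+(t)\le Cf(t)$ for large $t$. Let $g$ and $g_v$ be Carathéodory functions, with $\sup_{|v|\le M}|g_v(\cdot,v)|\in L^1_{loc}$ for every $M$. Let $u$ be a locally bounded solution to (1.1), with $F(\nabla u)$ and $g(\cdot,u)$ integrable, and let $h=g_v(\cdot,u)$. Then $\mathcal P(u,h)$ is a nonempty subset of $L^1(\Omega)$. If also $\partial f^+(t)\le C\partial f^-(t)$ for large $t$, it contains every solution to (1.2).*

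*Proof.* By Gronwall's lemma, $\partial f^+(t+D)\le C_D(1+|f(t)|)$ for $t,D\ge0$. So the set $\mathcal K$ of all measurable selections from $\partial F(\nabla u)$ is dominated by an integrable function. Being closed and convex, it is weakly compact in $L^1(\Omega)$.

Let $\varphi,\eta\in C^1_c(\Omega)$, with $\eta\ge0$. Set $w=\varphi-\eta u$, $b=\nabla\varphi-u\nabla\eta$ and $D=\|b\|_\infty$. For small $\varepsilon>0$ we have $\|\nabla u+\varepsilon\nabla w\|\le\|\nabla u\|+\varepsilon D$, so that

$$\frac{F(\nabla u+\varepsilon\nabla w)-F(\nabla u)}\varepsilon\le D\,\partial f^+(\|\nabla u\|+D)\in L^1(\Omega).$$

As $\varepsilon\downarrow0$, the quotient decreases to $\langle p_w,\nabla w\rangle$, where $p_w\in\mathcal K$ is a selection maximizing this scalar product. Minimality gives $\int[\langle p_w,\nabla w\rangle+hw]\ge0$. Since $\langle p_w,\nabla u\rangle\ge0$, the expression

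$$L_j(p;\varphi,\eta)=\int_\Omega[\langle p,b\rangle+hw]-\int_{\{\|\nabla u\|\le j\}}\eta\,\langle p,\nabla u\rangle$$

is nonnegative at $p=p_w$.

Now $L_j$ is affine and weakly continuous in $p$, and linear in $(\varphi,\eta)$. By the minimax theorem [15], the maximum over $\mathcal K$ and the infimum over the convex cone of pairs $(\varphi,\eta)$ can be exchanged. So the set $\mathcal K_j$ of those $p$ with $L_j(p;\varphi,\eta)\ge0$ for all pairs is nonempty. The sets $\mathcal K_j$ are weakly compact and decreasing; let $p$ belong to all of them. Taking $\eta=0$ gives $\operatorname{div}p=h$. Taking $\varphi=0$ and $j\to\infty$ gives $\int\eta\langle p,\nabla u\rangle<\infty$. Thus $p\in\mathcal P(u,h)$.

Under the additional hypothesis, any other selection $p'$ satisfies $0\le\langle p',\nabla u\rangle\le C\langle p,\nabla u\rangle$ where $\|\nabla u\|$ is large, so Assumption I holds for it. □

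The additional hypothesis holds, for instance, when $K$ is bounded. When it fails, we do not know whether Theorem 3.1 extends to solutions to (1.2) with non-integrable Hamiltonian.

We now drop rotational symmetry.

**THEOREM 3.3.** *Let $F:\mathbb R^N\to\mathbb R$ be convex, and let $v_0$ be affine, with gradient $\xi_0$. The following are equivalent.*

(a) *$F$ is differentiable at $\xi_0$, and $\dim\partial F(\xi)\le1$ for every $\xi\in\mathbb R^N$.*

(b) *For every $u\in v_0+W^{1,1}_0(\Omega)$ and every $h\in L^1_{loc}(\Omega)$, the set $\mathcal P(u,h)$ has at most one element.*

(c) *For every $h\in L^\infty(\Omega)$, every Lipschitz solution to (1.1) with $g(x,v)=h(x)v$ has at most one multiplier.*

*Proof.* Under (a), two elements of $\mathcal P(u,h)$ can differ only on the set $E$ of Theorem 2.3. By part (iv) of that theorem, $\nabla u=\xi_0\notin\Sigma$ a.e. on $E$, so $E$ is null. This gives (b). Clearly (b) implies (c).

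Assume that (a) fails. Subtracting $v_0$ and translating $F$, we can suppose that $v_0=0$. By convexity, a Lipschitz $u\in W^{1,1}_0(\Omega)$ admitting a solution to (1.2), with $h$ bounded, solves the problem in (c). So it is enough to exhibit such $u$ and $h$ with two solutions to (1.2).

If $F$ is not differentiable at $0$, take $u=0$, $h=0$ and two constant fields. Otherwise, there is $\bar\xi$ with $\dim\partial F(\bar\xi)\ge2$. We construct a solution whose gradient is $\bar\xi$ on a ball.

We can assume that $B[0,5r]\subset\Omega$. Let $\psi\in C_c^\infty(B(0,3r))$ equal $\langle\bar\xi,x\rangle$ on $B(0,2r)$. Extend it periodically from the cube $[-7r,7r]^N$, and call $L$ its Lipschitz constant. Let $\tilde F$ be convex, globally Lipschitz and equal to $F$ on $B[0,L+1]$. For $0<\varepsilon\le1$, let $F_\varepsilon$ be the mollification of $\tilde F$, plus $\varepsilon\|\cdot\|^2$. Fix $C$ such that $\|\nabla F_\varepsilon\|\le C$ on $B[0,L]$ for all $\varepsilon$, and fix $\kappa>2C/r$.

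Minimize

$$\int\Big[F_\varepsilon(\nabla v)+2N\kappa\,\varepsilon\log\cosh\frac{v-\psi}\varepsilon\Big]$$

among periodic $W^{1,2}$ functions. The Hessian of $F_\varepsilon$ is bounded and uniformly positive. So a minimizer $v=v_\varepsilon$ exists, is smooth by classical elliptic regularity, and solves

$$\operatorname{div}\nabla F_\varepsilon(\nabla v)=2N\kappa\tanh\frac{v-\psi}\varepsilon . \tag{3.2}$$

At a maximum point $x$ of $v(\cdot+z)-v$, we have $\nabla v(x+z)=\nabla v(x)$ and $D^2v(x+z)\le D^2v(x)$. By (3.2), $v(x+z)-v(x)\le\psi(x+z)-\psi(x)\le L\|z\|$. Hence $\|\nabla v\|\le L$.

Let $x_0$ be such that $\psi$ is affine on $B(x_0,r)$. We claim that $|v(x_0)-\psi(x_0)|\le\varepsilon$. We use a comparison function of the type considered in [9]. With $a=\nabla F_\varepsilon(\nabla\psi(x_0))$, set

$$\beta(x)=\psi(x_0)+\frac1\kappa\big[F^*_\varepsilon(a+\kappa(x-x_0))-F_\varepsilon^*(a)\big].$$

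Then $\nabla F_\varepsilon(\nabla\beta(x))=a+\kappa(x-x_0)$, a field of divergence $N\kappa$. Moreover, $\beta$ is convex and tangent to $\psi$ at $x_0$, so $\beta\ge\psi$ on $B(x_0,r)$.

Since $\beta$ is coercive, $v-\beta$ attains its maximum over $\mathbb R^N$ at some $y$. There $\nabla\beta=\nabla v$, so that $\kappa\|y-x_0\|\le2C$ and $y\in B(x_0,r)$. Also $D^2v(y)\le D^2\beta(y)$, so by (3.2) the hyperbolic tangent at $y$ is at most $\frac12$. Therefore

$$(v-\psi)(x_0)=(v-\beta)(x_0)\le(v-\beta)(y)\le(v-\psi)(y)\le\varepsilon.$$

The lower bound follows by replacing $\kappa$ with $-\kappa$ in the definition of $\beta$, and taking a minimum point.

Along a sequence $\varepsilon\to0$, the functions $v_\varepsilon$ converge uniformly to some $u$ with $\|\nabla u\|\le L$. The fields $p_\varepsilon=\nabla F_\varepsilon(\nabla v_\varepsilon)$ and their divergences converge weakly$^*$ in $L^\infty$ to $p$ and $\operatorname{div}p$. For $0\le\eta\in C^1_c$, integration by parts gives $\int\eta\langle p_\varepsilon,\nabla v_\varepsilon\rangle\to\int\eta\langle p,\nabla u\rangle$. By lower semicontinuity, the subgradient inequality for $F_\varepsilon$ passes to the limit:

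$$\int\eta\,F(\xi)\ge\int\eta\,[F(\nabla u)+\langle p,\xi-\nabla u\rangle]\qquad\text{for }\|\xi\|\le L+1.$$

Hence $p\in\partial F(\nabla u)$ a.e.

By the claim, $\nabla u=\bar\xi$ on $B(0,r)$. On the shell $4r<\|x\|<5r$ we have $u=0$, and so $p=\nabla F(0)$. Redefine $u=0$ and $p=\nabla F(0)$ on $\Omega\setminus B(0,5r)$.

Let $p^*$ be in the relative interior of $\partial F(\bar\xi)$. Let $\theta\in C^1_c(B(0,r))$, with $0\le\theta\le1$, equal $1$ on $B(0,r/2)$. Then $p_0=(1-\theta)p+\theta p^*$ is a selection from $\partial F(\nabla u)$, and $h=\operatorname{div}p_0$ is bounded. Take independent vectors $a_1,a_2$ parallel to $\partial F(\bar\xi)$, and a nonzero $\zeta\in C_c^\infty(B(0,r/2))$ with $\|\nabla\zeta\|_\infty$ small. The field

$$p_1=p_0+\langle\nabla\zeta,a_2\rangle a_1-\langle\nabla\zeta,a_1\rangle a_2$$

is a different selection with the same divergence. So (c) fails. □

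**4. Natural boundary conditions.** When no boundary values are prescribed, the equation for the multiplier becomes

$$\int_\Omega[\langle p,\nabla\eta\rangle+h\eta]=0\qquad\text{for every }\eta\in C^1(\mathbb R^N). \tag{4.1}$$

The difference of two solutions has zero flux through $\partial\Omega$. It remains to exclude that the fluxes carried by different chords cancel there.

**THEOREM 4.1.** *Let $\Omega$ be of class $C^3$, let $F(\xi)=f(\|\xi\|)$, and let $h$ and $F(\nabla u)$ be in $L^1(\Omega)$. Let $p_0,p_1\in L^1(\Omega)$ be selections from $\partial F(\nabla u)$ satisfying (4.1), with $\langle p_i,\nabla u\rangle\in L^1(\Omega)$. Then $p_0=p_1$ a.e. on $\Omega\setminus A_0$.*

*Proof.* Fix $k\in K$, and set

$$Q=\chi_{\{\|\nabla u\|=k\}}\|p_1-p_0\|\,\nu,\qquad \bar p=\tfrac12(p_0+p_1),\qquad P_\pm=\bar p\pm\tfrac12Q .$$

Since $K$ is at most countable, it is enough to show that $Q=0$. The fields $P_\pm$ are selections from $\partial F(\nabla u)$. The field $Q$ is bounded and, by Theorems 2.1 and 2.3(i), divergence free in $\Omega$. Hence

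$$\int_\Omega\langle Q,\nabla w\rangle=0\qquad\text{for every }w\in W^{1,1}_0(\Omega). \tag{4.2}$$

We extend these fields across $\partial\Omega$. Let $d$ be the signed distance from $\partial\Omega$, positive in $\Omega$. For small $r_0$, it is $C^3$ near the closure of $U=\{|d|<r_0\}$. Set

$$n=\nabla d,\qquad S=I-2\,n\otimes n,\qquad\pi(x)=x-2d(x)n(x).$$

The reflection $\pi$ is an involution of $U$, with $d\circ\pi=-d$ and $n\circ\pi=n$.

Let $G=I$ on $U\cap\Omega$ and $G=I-2dD^2d$ on $U\setminus\Omega$, and let $J=\det G$. The matrix $G$ is symmetric and Lipschitz on $U$, with $Gn=n$. Reducing $r_0$, we can assume $\|G-I\|\le\frac12$. On $U\setminus\overline\Omega$ we have $D\pi=GS=SG$.

For a field $V$ on $\Omega$, define $V^\pi=JG^{-1}S\,(V\circ\pi)$ on $U\setminus\overline\Omega$. A change of variables gives

$$\int_{U\setminus\overline\Omega}\langle V^\pi,\nabla\eta\rangle=\int_{U\cap\Omega}\langle V,\nabla(\eta\circ\pi)\rangle\qquad\text{for }\eta\in C^1_c(U).$$

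Extend $u$ by $u\circ\pi$, $\bar p$ by $\bar p^{\,\pi}$, and $Q$ by $-Q^\pi$. Then $u\in W^{1,1}(U)$. By (4.1), tested with $\eta+\eta\circ\pi$, we have $\operatorname{div}\bar p\in L^1(U)$. By (4.2), tested with $\eta-\eta\circ\pi$, we have $\operatorname{div}Q=0$ in $U$. So the extended fields $P_\pm=\bar p\pm\frac12Q$ have the same integrable divergence.

We check the other hypotheses of Lemma 2.2. Set $\hat\xi=G^{-1}\nabla u$ and $\hat P_\pm=J^{-1}GP_\pm$. Outside $\overline\Omega$ we have $\hat\xi=S\,((\nabla u)\circ\pi)$ and $\hat P_\pm=S\,(P_\mp\circ\pi)$. By the symmetry of $F$, $\hat P_\pm\in\partial F(\hat\xi)$ a.e. on $U$, and $f(\|\hat\xi\|)$ and $f^*(\|\hat P_\pm\|)$ are integrable on $U$. Thus (2.1) follows from

$$\|\hat P_\pm(x)\|\,\|\hat\xi(y)\|\le f^*(\|\hat P_\pm(x)\|)+f(\|\hat\xi(y)\|). \tag{4.3}$$

Freezing the Lipschitz matrices $G$ and $JG^{-1}$ at $x$, we find, for $i,j\in\{+,-\}$,

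$$\begin{aligned}\langle P_i(y)-P_j(x),\nabla u(y)-\nabla u(x)\rangle\ge{}&J(x)\,\langle\hat P_i(y)-\hat P_j(x),\hat\xi(y)-\hat\xi(x)\rangle\\&-C\|y-x\|\big(\|\hat P_i(y)\|+\|\hat P_j(x)\|\big)\big(\|\hat\xi(y)\|+\|\hat\xi(x)\|\big).\end{aligned}$$

The first term on the right is nonnegative. By (4.3), condition (2.2) holds with some $m\in L^1(U)$.

Where $Q\ne0$ we have $\|\nabla u\|\le2k$; choose $\phi$ with $\phi(t)=t$ on $[-2k,2k]$. For $0<r<r_0$, set $\theta_r=\max\{1-|d|/r,0\}$. Apply (2.3) with $z$ the $l$-th coordinate vector and $\eta=n_l\theta_r$, and sum over $l$. As $r\to0$, the right-hand sides tend to zero, and so do the terms containing $\theta_r\nabla n_l$. What remains is

$$\frac1r\int_{\{|d|<r\}}(\operatorname{sgn}d)\,\langle\nabla u,n\rangle\langle Q,n\rangle\longrightarrow0 .$$

Outside $\overline\Omega$ we have $\langle\nabla u,n\rangle=-\langle\nabla u,n\rangle\circ\pi$ and $\langle Q,n\rangle=J\,(\langle Q,n\rangle\circ\pi)$. So the two sides of $\partial\Omega$ contribute equally. In $\Omega$, where $Q\ne0$, the integrand equals $k\langle Q,n\rangle^2/\|Q\|$. Since $Q$ is bounded and $\{0<d<r\}$ has measure $O(r)$, the Cauchy-Schwarz inequality yields

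$$\frac1r\int_{\{0<d<r\}}|\langle Q,n\rangle|\longrightarrow0 .$$

Finally, take $w=\min\{d/r,1\}\arctan u$ in (4.2) and let $r\to0$. We obtain $\int_\Omega k\|Q\|/(1+u^2)=0$, so that $Q=0$. □

**COROLLARY 4.2.** *Let $\Omega$ be connected and of class $C^3$, and let $h\in L^1(\Omega)$. Let $H:[0,\infty)\to\mathbb R$ be convex and strictly increasing, with $ct^\alpha-C\le H(t)\le C(t^\alpha+1)$ for some $\alpha>1$ and $c,C>0$. Then the problem of minimizing*

$$\int_\Omega H(\|p(x)\|)\,dx\qquad\text{among the fields }p\in L^\alpha(\Omega)\text{ satisfying (4.1)}$$

*has at most one solution.*

*Proof.* Let $p_0$ and $p_1$ be solutions, and let $\alpha'$ be the conjugate exponent. The space $Y=\{\nabla v:v\in W^{1,\alpha'}(\Omega)\}$ is closed in $L^{\alpha'}$, and the admissible set is $p_0+Y^\perp$. The functional is convex and continuous on $L^\alpha$, so it has at $p_0$ a subgradient $\nabla u\in Y$. Since $p_1-p_0\in Y^\perp$ and the two values agree, $\nabla u$ is a subgradient at $p_1$ as well.

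Let $F$ be the conjugate of $H(\|\cdot\|)$. It is finite and rotationally symmetric, and grows at most like $\|\xi\|^{\alpha'}$. Subgradients of integral functionals are computed pointwise [12], so $p_0$ and $p_1$ are selections from $\partial F(\nabla u)$. By Theorem 4.1, they agree outside $A_0$. On $A_0$ both vanish, because $\partial F(0)$ is the set of minimum points of $H(\|\cdot\|)$, which is $\{0\}$. □

In the two examples below, $f$ is any symmetric convex function with a corner at some $k>0$.

**EXAMPLE 1.** *Condition (3.1) cannot be dropped, even for locally constant boundary data.* Let $N\ge2$, $g=0$ and $\Omega=\{1<\|x\|<R\}$, where $R^{N-1}\partial f^-(k)<\partial f^+(k)$. For $u(x)=k\|x\|$, the solutions to (1.2) are the fields

$$p(x)=c\Big(\frac x{\|x\|}\Big)\frac{x}{\|x\|^N},\qquad R^{N-1}\partial f^-(k)\le c(\cdot)\le\partial f^+(k),$$

with $c$ measurable on the unit sphere. In particular, $u$ is a minimizer. The chords of Theorem 2.3 are the radial segments. The least multiplier of Theorem 3.1 corresponds to $c\equiv R^{N-1}\partial f^-(k)$.

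**EXAMPLE 2.** *The function $h\in L^1_{loc}$ cannot be replaced by a measure in Theorems 2.1 and 3.1.* Let $\Omega=(-1,1)$ and $u(x)=k(|x|-1)$, so that $v_0=0$ and $A_0$ is null. For $|c|\le\frac12[\partial f^+(k)-\partial f^-(k)]$, the functions

$$p_c(x)=\tfrac12[\partial f^+(k)+\partial f^-(k)]\operatorname{sgn}x+c$$

are distinct selections from $\partial f(u')$. They all have the derivative $[\partial f^+(k)+\partial f^-(k)]\,\delta_0$.
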